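# The Tail Risk of Privacy Noise: Effective Tail Sample Size When CVaR Includes the Learner's Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private learner must randomize, and CVaR is concave in the loss distribution. Privacy noise is therefore itself a source of tail risk. Existing minimax theory for private CVaR learning averages this noise outside the CVaR. Here the noise is placed inside, while the training sample is still averaged outside. Deterministic learners are unaffected, so any new cost is due to privacy.

For tail mass $\tau\le1/2$ and $M\ge2$ predictors with losses in $[0,B]$, the minimax rate under pure DP is

$$
\Theta\left(B\min\left\{1,\sqrt{\frac{\log(2M)}{n\tau}}+\frac{\log(2M)}{\varepsilon n\tau}+\frac{\log(1/\tau)}{\varepsilon\sqrt{n\tau}}\right\}\right).
$$

The last term is new. It changes the effective private tail sample size from $\varepsilon n\tau$ to $\varepsilon^2n\tau$. The standard exponential mechanism misses this rate polynomially. An optimal learner extracts randomness from the order of the records, and on a natural family of distributions no permutation-invariant learner is optimal, although the records are iid. For convex Lipschitz losses, the new term has the smaller sharp order $\sqrt{\log(1/\tau)/(\varepsilon n\tau)}$.

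**Asymptotic notation.** The symbols $\lesssim,\gtrsim,\asymp,O,\Theta$ hide universal constants and nothing else. Throughout, $\tau\in(0,1/2]$, $\varepsilon\in(0,1]$, and $L=\log(1/\tau)$.

## 1 Introduction

Conditional value-at-risk measures a loss $X$ by its average over the worst outcomes of total probability $\tau$. In the form of Rockafellar and Uryasev (2000),

$$
\rho_\tau(X)=\min_{\eta\in\mathbb R}\left\{\eta+\frac1\tau\mathbb E(X-\eta)_+\right\}.
$$

Write $\rho(f)=\rho_\tau(\ell(f;Z))$ for a predictor $f$ and a fresh record $Z\sim P$, and let $\rho^\star=\inf_f\rho(f)$. Mansouri (2026) studied private learning under the *averaged* excess risk $\mathbb E\rho(\hat f)-\rho^\star$ and found a privacy price of order $\text{complexity}/(\varepsilon n\tau)$.

That criterion is averse to the randomness of $Z$ and neutral to the randomness of the mechanism. Once the data are collected, however, a future individual is exposed to both. Let $\pi_S$ be the output law of a learner $\mathcal A$ on the sample $S$. For a law $\pi$ on predictors, let $\rho(\pi)$ be the CVaR of $\ell(f;Z)$ when $(f,Z)\sim\pi\otimes P$. The *noise-inclusive* excess risk is

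$$
\mathcal E(\mathcal A,P)=\mathbb E_{S\sim P^n}\,\rho(\pi_S)-\rho^\star .
$$

It is at least the averaged excess risk, with equality for deterministic learners. The question of this paper is how much tail risk a learner must create by being private.

**Main message.** Privacy noise adds a third term to the known decomposition:

$$
\text{noise-inclusive excess}\ \asymp\ \text{statistical error}+\text{averaged privacy price}+\text{tail risk of the noise}.
$$

The third term does not grow with the size or dimension of the class. For fixed complexity it decays as $n^{-1/2}$, whereas the second decays as $n^{-1}$. Privacy therefore never becomes a lower-order cost.

**Why the square on $\varepsilon$ is unavoidable.** Consider a safe predictor with constant loss $1/2$, and a risky one with loss $1$ with probability $\tau/2$ and $0$ otherwise. Each has CVaR $1/2$. A fair coin toss between them has CVaR $5/8$. Randomizing between optimal predictors is costly when their thresholds $\eta$ differ.

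A private learner needs about $L/\varepsilon$ record changes to raise the probability of the safe predictor from order $\tau$ to a constant. Isoperimetry shows that a boundary layer of this thickness has probability at least of order $L/(\varepsilon\sqrt{n\tau})$. The harder task is to match this bound for many predictors, whose near-ties can be arranged adversarially.

### 1.1 Contributions

1. The finite-class minimax rate is determined up to constants (Theorem 4.4). More generally, over distributions for which two independent records differ with probability at least $\sigma$, the new term is
$$
\sqrt{\frac{L}{\varepsilon n\tau}}+\frac{L}{\varepsilon\sqrt{n(\tau+\sigma)}}.
$$
One learner attains this for all $\sigma\in[0,1]$. The factor $1/\varepsilon$ persists even for atomless data.

2. The convex Lipschitz rate is determined under pure DP (Theorem 5.4). In unit scale it is $\sqrt{L/(\varepsilon n\tau)}+d/(\varepsilon n\tau)$, capped at one.

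3. The exponential mechanism, which is optimal for the averaged criterion, is shown to incur excess $\gtrsim(\varepsilon^2n\tau)^{-1/4}$ (Proposition 6.1).

4. Every permutation-invariant learner is shown to lose a factor of order $\tau^{-1/2}$ when $\sigma=1/2$, $\varepsilon\le\tau$, and $n$ is large (Theorem 6.2).

**Pure and approximate DP.** The complete rates concern pure DP. The lower bounds on the new terms hold for $(\varepsilon,\delta)$-DP whenever $\delta\le\varepsilon\tau/10$.

*Table 1. Noise-inclusive minimax rates under pure DP, in unit scale. Each rate is the sum of the two entries, capped at one.*

| Setting | Complexity terms | Tail risk of the noise |
|---|---|---|
| $M$ predictors, all $P$ | $\sqrt{\frac{\log 2M}{n\tau}}+\frac{\log 2M}{\varepsilon n\tau}$ | $\frac{L}{\varepsilon\sqrt{n\tau}}$ |
| $M$ predictors, atomless $P$ | the same | $\sqrt{\frac{L}{\varepsilon n\tau}}+\frac{L}{\varepsilon\sqrt n}$ |
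| Convex Lipschitz, dimension $d$ | $\frac{d}{\varepsilon n\tau}$ | $\sqrt{\frac{L}{\varepsilon n\tau}}$ |

### 1.2 Related work

**Private tail-risk learning.** The closest work is Mansouri (2026), whose finite-class lower bound supplies the two complexity terms. Bongole et al. (2026) prove lower bounds on the Bayesian CVaR of the loss of locally private interactive procedures. The present model is central, and the risk is compared with the best CVaR in the class.

**Risk from variable decisions.** Delage, Kuhn and Wiesemann (2019) study when randomization can reduce risk. Vakili, Boukouvalas and Zhao (2018) show that decision variance forces linear mean–variance regret. Their use of two nearly tied actions with different loss profiles is the precedent for the example above. Besbes and Rieger (2026) evaluate CVaR jointly over the training sample, the policy's randomization, and the future outcome. That criterion dominates $\mathcal E$, so the lower bounds below apply to private policies under it. Conditioning on the sample, as done here, isolates the cost of privacy.

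**Arbitrariness and replicability.** Kulynych et al. (2023) show that private training on a fixed dataset produces conflicting predictions. Replicable algorithms suppress such disagreement by comparing statistics with a shared random level (Impagliazzo et al., 2022). Section 4 borrows that idea. Since the learner's own coins count as risk, the level is instead extracted from the data by the pairing device of von Neumann (1951).

## 2 Preliminaries

### 2.1 Differential privacy

Records lie in a standard Borel space, on which a measurable total order is fixed. Write $S\sim S'$ if two samples differ in at most one position. A learner is $(\varepsilon,\delta)$-DP if $\pi_{S'}(E)\le e^\varepsilon\pi_S(E)+\delta$ for all such pairs and all events $E$. By iteration, samples differing in at most $J$ positions satisfy

$$
\pi_{S'}(E)\le e^{J\varepsilon}\left(\pi_S(E)+\delta/\varepsilon\right).\tag{2.1}
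$$

Composition and the Laplace, Gaussian and exponential mechanisms are used in their standard forms (McSherry and Talwar, 2007; Dwork and Roth, 2014).

### 2.2 CVaR

The functional $\rho_\tau$ is monotone, positively homogeneous, subadditive, and nonincreasing in $\tau$. It equals the average of the upper quantiles at levels in $(0,\tau)$. Every $(1-\tau)$-quantile attains the defining minimum, and

$$
\rho_\tau(X)=\max\{\mathbb E[qX]:0\le q\le1/\tau,\ \mathbb Eq=1\}.\tag{2.2}
$$

### 2.3 Learning objective

Losses lie in $[0,1]$ unless stated otherwise; a general bound $B$ follows by scaling. Learners return elements of the class. Set

$$
\phi(f,\eta)=\eta+\frac1\tau\mathbb E(\ell(f;Z)-\eta)_+,\qquad h(\eta)=\inf_f\phi(f,\eta).
$$

Hats denote empirical versions. Then $\rho(\pi)=\min_\eta\mathbb E_{f\sim\pi}\phi(f,\eta)$, so one threshold must serve every predictor that $\pi$ produces. With $\chi(x)=x_++(-x)_+/\tau$,

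$$
\phi(f,\eta+x)\le\phi(f,\eta)+\chi(x),\qquad h(\eta+x)\le h(\eta)+\chi(x).\tag{2.3}
$$

**Lemma 2.1 (A concentrated threshold suffices).** *Let $(\hat f,\hat\eta)$ be random with $\hat f\sim\pi$. For every constant $t$,*

$$
\rho(\pi)\le\mathbb E\phi(\hat f,\hat\eta)+2\rho_\tau(|\hat\eta-t|).
$$

*Proof.* Let $R=|\hat\eta-t|$ and $x\ge0$. By (2.3),

$$
\phi(\hat f,t+x)\le\phi(\hat f,\hat\eta)+R+x+\frac1\tau(R-x)_+ .
$$

Take expectations, minimize over $x$, and use $\mathbb ER\le\rho_\tau(R)$. ∎

## 3 Noise deviation and one-dimensional lower bounds

### 3.1 A rare-event problem

A record is $Z=(X,A)\in\{0,1\}\times[0,1]$. Predictors are numbers $v$ in a set $\mathcal V$ with $\{0,1/2\}\subseteq\mathcal V\subseteq[0,1/2]$, and the loss is $|X-v|$.

Fix $\sigma\in[0,1]$. For $r\in[1/4,3/4]$, the law $P_r$ draws $X\sim\operatorname{Bernoulli}(r\tau)$ and an independent tag $A$. The tag is uniform with probability $\sigma$ and zero otherwise. Writing $s(P)=\mathbb P(Z\ne Z')$ for independent $Z,Z'\sim P$,

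$$
\sigma\le s(P_r)\le2(\tau+\sigma).\tag{3.1}
$$

For $V\sim\pi$, let $\operatorname{dev}(\pi)=\rho_\tau(V)-\mathbb EV$. This is the CVaR deviation of Rockafellar, Uryasev and Zabarankin (2006). The smallest median $\operatorname{med}(\pi)$ satisfies

$$
\mathbb E|V-\operatorname{med}(\pi)|=\rho_{1/2}(V)-\mathbb EV\le\operatorname{dev}(\pi).\tag{3.2}
$$

**Lemma 3.1 (Cost of deviation).** *Under $P_r$, one has $\rho^\star=\min\{r,1/2\}$ and*

$$
\rho(\pi)\ge r+(1-2r)\mathbb EV+(1-r)\operatorname{dev}(\pi).
$$

*Consequently, if $\mathcal E(\mathcal A,P_r)\le\alpha$ for all $r\in[1/4,3/4]$, then for these $r$ and all $g\in(0,1/4]$, the output $V$ satisfies*

$$
\mathbb E_r\operatorname{dev}(\pi_S)\le4\alpha,\qquad
\mathbb E_{1/2-g}V\le\frac\alpha{2g},\qquad
\mathbb E_{1/2+g}V\ge\frac12-\frac\alpha{2g}.\tag{3.3}
$$

*Proof.* Let $q_0(V)$ be optimal in (2.2) for $V$. The weight equal to $1/\tau$ on $\{X=1\}$ and to $\frac{1-r}{1-r\tau}q_0(V)$ on $\{X=0\}$ is feasible. It gives

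$$
\rho(\pi)\ge r(1-\mathbb EV)+(1-r)\rho_\tau(V),
$$

which is the stated inequality. The quantity $r+(1-2r)\mathbb EV$ is at least $\min\{r,1/2\}$, and one of $v=0,1/2$ has exactly this risk. Subtracting $\rho^\star$ and averaging over $S$ gives (3.3). ∎

### 3.2 The isoperimetric lower bound

The next inequality belongs to the family developed by Bobkov (1997) and Bobkov and Götze (1999). Appendix A proves the form needed. Let $\operatorname{Var}_i$ denote variance over the $i$th record with the others fixed.

**Lemma 3.2 (Product isoperimetry).** *Let $I(x)=x(1-x)$. For every $[0,1]$-valued function $F$ of independent records,*

$$
I(\mathbb EF)\le\mathbb E\sqrt{I(F)^2+\tfrac12\textstyle\sum_i\operatorname{Var}_iF}.
$$

**Theorem 3.3 (Two-predictor lower bound).** *Let $\mathcal V=\{0,1/2\}$ and $\delta\le\varepsilon\tau/10$. Every $(\varepsilon,\delta)$-DP learner satisfies*

$$
\sup_r\mathcal E(\mathcal A,P_r)\gtrsim\min\left\{1,\frac{L}{\varepsilon\sqrt{n(\tau+\sigma)}}\right\}.
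$$

*Proof.* Call the supremum $\alpha$, and assume $\alpha\le1/700$. Let $\lambda(S)=\pi_S(\{1/2\})$. Then

$$
\operatorname{dev}(\pi_S)=\tfrac12\min\{1-\lambda,\ \lambda(1-\tau)/\tau\}.
$$

This is at least $1/80$ on the set $\mathcal U=\{S:\tau/20\le\lambda(S)\le3/4\}$. By (3.3), $P_r^n(\mathcal U)\le320\alpha$ for every $r$.

Define

$$
\bar\lambda=\max\{\lambda,\tau/4\},\qquad F=\min\left\{1,\frac1L\log\frac{4\bar\lambda}\tau\right\}.
$$

Thus $F=0$ exactly when $\lambda\le\tau/4$, and $F=1$ exactly when $\lambda\ge1/4$. For $S\sim S'$, privacy gives

$$
\bar\lambda(S')\le(e^\varepsilon+4\delta/\tau)\bar\lambda(S)\le e^{2\varepsilon}\bar\lambda(S).
$$

Hence $|F(S)-F(S')|\le2\varepsilon/L$, and (3.1) gives $\operatorname{Var}_iF\le(\tau+\sigma)(2\varepsilon/L)^2$.

Suppose the integrand of Lemma 3.2 is positive at $S$. Then $S$ has a neighbor with $\lambda>\tau/4$ and a neighbor with $\lambda<1/4$, where $S$ counts as its own neighbor. Therefore

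$$
(\tau/4-\delta)/e\le\lambda(S)\le e/4+\delta,
$$

so $S\in\mathcal U$.

Next, (3.3) with $g=1/4$ gives $\mathbb E_{1/4}\lambda\le4\alpha$ and $\mathbb E_{3/4}(1-\lambda)\le4\alpha$. By Markov's inequality,

$$
\mathbb E_{1/4}F\le P^n_{1/4}(\mathcal U)+P^n_{1/4}(\lambda>3/4)\le326\alpha,\qquad \mathbb E_{3/4}(1-F)\le6\alpha .
$$

Since $\mathbb E_rF$ is a polynomial in $r$, some $r$ has $\mathbb E_rF=1/2$. At that $r$, Lemma 3.2 yields

$$
\frac14\le320\alpha\left(\frac14+\frac\varepsilon L\sqrt{2n(\tau+\sigma)}\right).\qquad∎
$$

### 3.3 A lower bound that survives interpolation

Intermediate predictors let a learner move gradually from $0$ to $1/2$. The next argument limits the speed of that motion.

**Theorem 3.4 (Square-root lower bound).** *For any $\mathcal V$ as above and $\delta\le\varepsilon\tau/10$, every $(\varepsilon,\delta)$-DP learner satisfies*

$$
\sup_r\mathcal E(\mathcal A,P_r)\gtrsim\min\left\{1,\sqrt{\frac L{\varepsilon n\tau}}\right\}.
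$$

*Proof.* Let $y\ge\operatorname{med}(\pi)$ be the smallest $(1-\tau)$-quantile of $V\sim\pi$. By (3.2),

$$
y+\frac1\tau\mathbb E(V-y)_+=\rho_\tau(V)\le\operatorname{med}(\pi)+2\operatorname{dev}(\pi).
$$

Hence $y\le\operatorname{med}(\pi)+2\operatorname{dev}(\pi)$ and $\mathbb E(V-y)_+\le2\tau\operatorname{dev}(\pi)$. By Markov's inequality, $V$ exceeds $\operatorname{med}(\pi)+42\operatorname{dev}(\pi)$ with probability at most $\tau/20$.

Put $J=\lceil L/\varepsilon\rceil$, so that $e^{J\varepsilon}\le e/\tau$, and let $S'$ differ from $S$ in at most $J$ positions. By (2.1), an event of $\pi_S$-probability at most $\tau/20$ has $\pi_{S'}$-probability at most $e(1/20+1/10)<1/2$. Thus

$$
\operatorname{med}(\pi_{S'})\le\operatorname{med}(\pi_S)+42\operatorname{dev}(\pi_S).
$$

Let $N=\sum_iX_i$. Let $\mu_i$ and $\Delta_i$ be the conditional means of $\operatorname{med}(\pi_S)$ and $\operatorname{dev}(\pi_S)$ given $N=i$. They do not depend on $r$. Turning $j$ uniformly chosen zeros into ones maps the conditional law at $i$ to the conditional law at $i+j$. Therefore

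$$
\mu_{i+j}-\mu_i\le42\Delta_i\qquad(0\le j\le\min\{J,n-i\}).\tag{3.4}
$$

Suppose $\alpha\in(0,1/64]$ bounds the excess for all $r$. Put $p_\pm=(1/2\pm4\alpha)\tau$, and couple $N_\pm\sim\operatorname{Bin}(n,p_\pm)$ so that $N_-\le N_+$. By (3.2) and (3.3) with $g=4\alpha$,

$$
\mathbb E[\mu_{N_+}-\mu_{N_-}]\ge\frac14-8\alpha\ge\frac18 .
$$

Cut $[N_-,N_+]$ at the integers of an independent uniform residue class modulo $J$. Applying (3.4) to each piece gives

$$
\frac18\le42\left(\mathbb E\Delta_{N_-}+\frac1J\sum_i\Delta_i\,\mathbb P(N_-\le i<N_+)\right).
$$

Differentiating the binomial tail in $p$ shows that

$$
\mathbb P(N_-\le i<N_+)=\int_{p_-}^{p_+}\frac{n-i}{1-p}\,\mathbb P(\operatorname{Bin}(n,p)=i)\,dp .
$$

By (3.3), the sum over $i$ is at most $2n(p_+-p_-)\cdot4\alpha=64n\tau\alpha^2$. Hence $1/8\le42(4\alpha+64n\tau\alpha^2/J)$, which proves the theorem. ∎

## 4 Finite-class noise-inclusive CVaR learning

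By Lemma 2.1, the learner needs a near-optimal threshold that is almost determined by the sample. Every such threshold is sensitive on some samples. The construction makes those samples rare, and adds little noise on the others.

### 4.1 Private release at the local scale

The following mechanism combines smooth sensitivity (Nissim, Raskhodnikova and Smith, 2007) with inverse sensitivity (Asi and Duchi, 2020).

**Lemma 4.1 (Local release).** *Suppose each sample has nested closed intervals $I_0(S)\subseteq I_1(S)\subseteq\cdots$ such that $I_0(S)=\{T(S)\}$, $I_j(S)=[0,1]$ for large $j$, and*

$$
I_j(S')\subseteq I_{j+1}(S)\quad\text{whenever }S\sim S'.
$$

*Put $\beta=\varepsilon/(4(L+3))$ and $\Sigma(S)=\max_je^{-\beta j}|I_j(S)|$. There is an $\varepsilon/2$-DP output $Y$ such that, for every fixed $S$,*

$$
\rho_\tau(|Y-T(S)|)\le2e\,\Sigma(S).
$$

*Proof.* Define $\Psi_S(y)=\sup_je^{-\beta j}\max_{x\in I_j(S)}|y-x|$. Then $\Sigma>0$ and

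$$
\max\{|y-T|,\Sigma/2\}\le\Psi_S(y)\le|y-T|+\Sigma .
$$

Let $q=L+2$, and draw $Y\in\mathbb R$ with density proportional to $\Psi_S^{-(q+1)}$. Neighboring samples satisfy $\Psi_{S'}\le e^\beta\Psi_S$, so the privacy loss is at most $2(q+1)\beta=\varepsilon/2$.

The normalizing integral is at least $2\Sigma^{-q}/q$. The integral over $|y-T|>x$ is at most $2x^{-q}/q$. Thus $\mathbb P(|Y-T|>x)\le(\Sigma/x)^q$, and

$$
\rho_\tau(|Y-T|)\le\frac1\tau\int_0^\tau\Sigma u^{-1/q}du=\frac q{q-1}\tau^{-1/q}\Sigma\le2e\Sigma.\qquad∎
$$

### 4.2 A threshold drawn from the order of the records

Assume $n\ge3$. Put $m=\lfloor n/3\rfloor$, $k=m\tau$, and $K=\lceil\sqrt{Lk/\varepsilon}\rceil$. Compute $\hat\phi$ and $\hat h$ from the first $m$ records, and let $\hat v=\min_{\eta\in[0,1]}\hat h(\eta)\le1$. For integers $u$, define

$$
t(u)=\begin{cases}\min\{\eta\in[0,1]:\hat h(\eta)\le\hat v+u/k\},&u\ge0,\\[2pt] \min\{1,\hat v+|u|/k\},&u<0.\end{cases}
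$$

Since $\hat h(\eta)\ge\eta$, one has $t(0)\le\hat v$. Hence $t$ is nonincreasing.

Arrange the next $2m$ records in consecutive pairs. Score a pair $+1$, $-1$ or $0$ according as its first record is larger than, smaller than, or equal to its second. Let $Q$ be the total score, and set

$$
U=\operatorname{dist}(Q,2K\mathbb Z)\in\{0,\dots,K\},\qquad T=t(U),\qquad I_j=[t(U+2j),\,t(U-2j)].
$$

**Lemma 4.2 (Average width).** *These intervals satisfy the hypotheses of Lemma 4.1. Moreover, with $s=s(P)$,*

$$
\mathbb E|I_j|\le48j\left(\frac1K+\frac1{\sqrt{m\max\{s,\tau\}}}\right)+\frac{2K+6j}k .
$$

*Proof.* **Neighboring samples.** Changing one of the first $m$ records moves $\hat h$ and $\hat v$ by at most $1/k$. The new function $t'$ then satisfies $t'(u+2)\le t(u)$. For $u\ge0$, this follows by comparing the two level sets. For $u<0$, it follows from $t'(0)\le\hat v'\le\min\{1,\hat v+1/k\}$. The same inequality holds with $t$ and $t'$ exchanged.

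Changing any other record leaves $t$ fixed and moves $U$ by at most $2$. In both cases, $I_j(S')\subseteq I_{j+1}(S)$. For large $u$, one has $t(u)=0$ and $t(-u)=1$.

**Spread of the level.** Let $p=\max_u\mathbb P(U=u)$. A pair score has characteristic function $1-s+s\cos\omega$, whose modulus is at most $1-(s/2)\sin^2\omega$. If $s>0$, Fourier inversion modulo $2K$ bounds the probability of each residue of $Q$ by

$$
\frac1{2K}\sum_{l=0}^{2K-1}e^{-(ms/2)\sin^2(\pi l/K)}\le\frac2K\sum_{l\ge0}e^{-2msl^2/K^2}\le\frac2K+\frac2{\sqrt{ms}} .
$$

Each value of $U$ comes from at most two residues. It follows that, for all $s\ge0$,

$$
p\min\{1,s/\tau\}\le\frac4K+\frac4{\sqrt{m\max\{s,\tau\}}}.\tag{4.1}
$$

The increment $t(u)-t(u+1)$ contributes to $|I_j|$ only when $U-2j\le u<U+2j$. This event has probability at most $\min\{1,4jp\}$ and is independent of $t$. Therefore

$$
\mathbb E|I_j|\le\min\{1,4jp\}\,\mathbb E\Lambda_j,\qquad \Lambda_j=t(-2j)-t(K+2j)\le1.\tag{4.2}
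$$

**Nearly deterministic data.** When $s$ is small, the level is poorly spread, but the competing thresholds are close together. The precise claim is

$$
\mathbb E\Lambda_j\le3\min\{1,s/\tau\}+(2K+6j)/k.\tag{4.3}
$$

Only the case $s<\tau$ needs proof. Since $1-s=\sum_zP(\{z\})^2$, some atom $z_0$ has mass at least $1-s$. Let $N$ count those of the first $m$ records that differ from $z_0$. Then $\mathbb EN\le ms$, so it suffices to show

$$
\hat v-t(u)\le(3N+2u)/k\qquad(u\ge0).\tag{4.4}
$$

This is trivial if $N>k/2$. Otherwise, let $f$ attain $\hat h(t(u))$ and put $x=\ell(f;z_0)$. Then $\hat v\le\hat\phi(f,x)\le x+N/k$, which settles the case $t(u)\ge x$. If $t(u)<x$, the bound $(m-N)/k\ge3/2$ gives

$$
x+\tfrac12(x-t(u))\le\hat\phi(f,t(u))\le\hat v+\frac uk\le x+\frac{N+u}k .
$$

Thus $x-t(u)\le2(N+u)/k$, and (4.4) follows. Combining (4.1)–(4.3) proves the lemma. ∎

### 4.3 The complete rate

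**Theorem 4.3 (Finite-class upper bound).** *For every class of $M$ predictors, there is an $\varepsilon$-DP learner such that, for every $P$,*

$$
\mathcal E(\mathcal A,P)\lesssim\sqrt{\frac{\log(2M)}{n\tau}}+\frac{\log(2M)}{\varepsilon n\tau}+\sqrt{\frac L{\varepsilon n\tau}}+\frac L{\varepsilon\sqrt{n(\tau+s(P))}} .
$$

*Proof.* The excess is at most one. It may therefore be assumed that $n\ge3$ and that

$$
\gamma=\sqrt{L/(\varepsilon k)}\le1,\qquad\theta=\sqrt{\log(2M)/k}\le1 .
$$

The learner first draws $Y$ from Lemma 4.1, using the intervals of Lemma 4.2. It then draws $\hat f$ with probability proportional to $\exp(-\varepsilon k\psi(f)/4)$, where

$$
\psi(f)=\min_{\eta\in[0,1]}\left\{\hat\phi(f,\eta)+|\eta-Y|\right\}.
$$

Given $Y$, this score has sensitivity $1/k$. Each step is $\varepsilon/2$-DP, so the learner is $\varepsilon$-DP.

Condition on $S$. The gap $\Gamma=\psi(\hat f)-\min_f\psi(f)$ exceeds $4(\log M+x)/(\varepsilon k)$ with probability at most $e^{-x}$. Put $R=K/k+|Y-T|+\Gamma$. By subadditivity and Lemma 4.1,

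$$
\rho_\tau(R\mid S)\le\frac Kk+2e\Sigma(S)+\frac{4(\log M+L+1)}{\varepsilon k}.\tag{4.5}
$$

Since $\hat h(T)\le\hat v+K/k$, one has $\psi(\hat f)\le\hat v+R$. Let $\hat\eta$ attain the minimum defining $\psi(\hat f)$; it is used only in the analysis. Because $\hat\phi\ge\hat v$,

$$
\hat\phi(\hat f,\hat\eta)\le\hat v+R,\qquad|\hat\eta-Y|\le R,\qquad|\hat\eta-T|\le2R .
$$

Appendix B provides a variable $\Xi(S)$ with $\mathbb E\Xi\le2\theta$ such that $\phi\le(1+\theta)\hat\phi+\Xi$ for all $f$ and all $\eta\in[0,1]$. Lemma 2.1 with $t=T$ now gives

$$
\rho(\pi_S)\le\hat v+\theta+\Xi+6\rho_\tau(R\mid S).\tag{4.6}
$$

The widths $|I_j|$ are nondecreasing, so $\Sigma\le(1-e^{-\beta})\sum_je^{-\beta j}|I_j|$. Lemma 4.2 and the choice of $K$ yield

$$
\mathbb E\Sigma\lesssim\frac L\varepsilon\left(\frac1K+\frac1{\sqrt{m\max\{s,\tau\}}}+\frac1k\right)+\frac Kk
\lesssim\gamma+\frac L{\varepsilon\sqrt{n(\tau+s)}} .
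$$

Finally, $\mathbb E\hat v\le\rho^\star$. Taking expectations in (4.5) and (4.6) completes the proof. ∎

Define the noise-inclusive minimax risk by

$$
\mathfrak N(M,\sigma)=\sup_{\text{problems}}\ \inf_{\mathcal A\ \varepsilon\text{-DP}}\ \sup_{P:\,s(P)\ge\sigma}\mathcal E(\mathcal A,P).
$$

The outer supremum runs over record spaces and classes of $M$ predictors with losses in $[0,B]$.

**Theorem 4.4 (Complete finite-class rate).** *For all $n\ge1$, $M\ge2$ and $\sigma\in[0,1]$,*

$$
\mathfrak N(M,\sigma)\asymp B\min\left\{1,\sqrt{\frac{\log(2M)}{n\tau}}+\frac{\log(2M)}{\varepsilon n\tau}+\sqrt{\frac L{\varepsilon n\tau}}+\frac L{\varepsilon\sqrt{n(\tau+\sigma)}}\right\}.
$$

*In the distribution-free case $\sigma=0$, the last term absorbs the third.*

*Proof.* Theorem 4.3 gives the upper bound. For the lower bound, it suffices to obtain each capped term separately. Theorems 3.3 and 3.4 give the last two, by (3.1), after a predictor is duplicated to reach size $M$.

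Mansouri (2026, Theorem 4.5) shows that the averaged minimax excess of $\varepsilon$-DP learners has order

$$
B\min\left\{1,\sqrt{\log(2M)/(n\tau)}+\log(2M)/(\varepsilon n\tau)\right\}.
$$

Attach an independent uniform tag to each record of the hard problems, so that $s(P)=1$. A learner could generate these tags itself, so they do not lower the averaged minimax excess. Since $\mathcal E$ dominates the averaged excess, the first two terms follow. ∎

Thus choosing well between two predictors requires $\varepsilon^2n\tau\gtrsim\log^2(1/\tau)$. Under the averaged criterion, the requirement is only $\varepsilon n\tau\gtrsim1$.

**Remark 4.5 (Public seeds).** Suppose a public random seed is averaged outside the CVaR, and privacy is required for each value of the seed. Then $U$ can be taken uniform, so $p\le1/K$ and the fourth term disappears. The third remains necessary, because the proof of Theorem 3.4 is unchanged when the seed is appended to $S$.

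## 5 Convex noise-inclusive CVaR learning

**Assumption 5.1.** The set $W\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. Each $\ell(\cdot;z)$ is a convex $G$-Lipschitz map from $W$ to $[0,B]$.

For the upper bound, translate $W$ to contain the origin, divide $w$ by $D$, and divide the loss by $B+GD$. Then $\|w\|\le1$, and the losses are $1$-Lipschitz with values in $[0,1]$. Densities are taken on the affine hull of $W$.

### 5.1 Imported sampling results and stability

**Theorem 5.2 (Known properties of Gibbs measures).** *Let $F,F'$ be $a$-strongly convex on $W$, with $F-F'$ being $b$-Lipschitz. Let $\pi\propto e^{-F}$ and $\pi'\propto e^{-F'}$.*

1. *$\mathbb E_\pi F\le\min F+d$ (de Klerk and Laurent, 2018).*
2. *Some coupling of $\pi$ and $\pi'$ has $\|w-w'\|\le b/a$ almost surely (Khudiakova, Maas and Pedrotti, 2024, Theorem 2.5).*
3. *The pair $(\pi,\pi')$ satisfies every $(\varepsilon,\delta)$ guarantee satisfied by the pair $N(0,1)$, $N(b/\sqrt a,1)$ (Gopi, Lee and Liu, 2022, Theorem 2.1).*

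The usual stability argument (Bousquet and Elisseeff, 2002) loses a factor $1/\tau$ on $\phi$. Raising the threshold avoids that loss.

**Lemma 5.3 (Stability with a shifted threshold).** *Suppose the outputs $(\hat w,\hat\eta)$ of an algorithm on neighboring samples can be coupled so that $\|\hat w-\hat w'\|+|\hat\eta-\hat\eta'|\le\Delta$. Then*

$$
\mathbb E\phi(\hat w,\hat\eta+\Delta)\le\mathbb E\hat\phi(\hat w,\hat\eta)+\Delta .
$$

*Proof.* Let the primed output use an independent copy of $Z_i$. Under the coupling,

$$
(\ell(\hat w';Z_i)-\hat\eta'-\Delta)_+\le(\ell(\hat w;Z_i)-\hat\eta)_+ .
$$

The primed output is independent of $Z_i$. Take expectations and average over $i$. ∎

### 5.2 The convex rate

Put $d_0=d$, and $d_\delta=\min\{d,\sqrt{d\log(2/\delta)}\}$ for $\delta\in(0,1)$.

**Theorem 5.4 (Complete convex rate).** *Under Assumption 5.1, some $(\varepsilon,\delta)$-DP learner satisfies*

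$$
\sup_P\mathcal E(\mathcal A,P)\lesssim(B+GD)\min\left\{1,\sqrt{\frac L{\varepsilon n\tau}}+\frac{d_\delta}{\varepsilon n\tau}\right\}.
$$

*Conversely, there is a problem satisfying Assumption 5.1 on which every $\varepsilon$-DP learner has*

$$
\sup_P\mathcal E(\mathcal A,P)\gtrsim\min\{B,GD\}\min\left\{1,\sqrt{\frac L{\varepsilon n\tau}}+\frac d{\varepsilon n\tau}\right\}.
$$

*The square-root term remains necessary for all $\delta\le\varepsilon\tau/10$.*

*Proof.* Use two disjoint blocks of $m=\lfloor n/2\rfloor$ records. Put $k=m\tau$ and $\gamma=\sqrt{L/(\varepsilon k)}$. The upper bound is trivial unless $n\ge2$ and $\gamma\le1$.

**Threshold.** On the first block, minimize $\hat\phi(w,\eta)+\gamma(\|w\|^2+\eta^2)$ over $W\times[0,1]$, and call the minimizer $(w_1,\eta_1)$. The objective is $2\gamma$-strongly convex, and one record changes it by a $2\sqrt2/k$-Lipschitz function. The minimizer therefore moves by at most $\sqrt2/(\gamma k)$.

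Lemma 5.3 applies with $\Delta=2/(\gamma k)$. Hence $T=\eta_1+\Delta$ satisfies $\mathbb Eh(T)\le\rho^\star+2\gamma+\Delta$.

Let $b=\Delta/\varepsilon$, so that $bL=2\gamma$ and $\Delta\le b\le3\gamma$. Release $Y=T+bL+\xi$ with $\xi\sim\operatorname{Lap}(b)$. This is $\varepsilon$-DP. Direct integration gives

$$
\mathbb E\chi(bL+\xi)\le b(L+1),\qquad\rho_\tau(|\xi|)=b(L+1).
$$

By (2.3), $\mathbb Eh(Y)\le\rho^\star+O(\gamma)$.

**Predictor.** On the second block, draw $\hat w$ with density proportional to

$$
\exp\left(-\kappa\left[\hat\phi(w,Y)+\mu\|w\|^2\right]\right).
$$

The potential is $2\kappa\mu$-strongly convex, and one record changes it by a $2\kappa/k$-Lipschitz function. Put $\Delta'=1/(\mu k)$. Theorem 5.2(1)–(2) and Lemma 5.3 give

$$
\mathbb E[\phi(\hat w,Y+\Delta')\mid Y]\le h(Y)+\mu+d/\kappa+\Delta' .
$$

Apply Lemma 2.1 given $S$, with $\hat\eta=Y+\Delta'$ and $t=T+bL+\Delta'$. The result is

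$$
\mathcal E(\mathcal A,P)\lesssim\gamma+\mu+\frac d\kappa+\frac1{\mu k}.
$$

For pure DP, take $\kappa=\varepsilon k/2$ and $\mu=\gamma$. The second step is then an $\varepsilon$-DP exponential mechanism. For approximate DP, one may instead take

$$
\nu=\frac{\varepsilon}{\sqrt{2\log(2/\delta)}},\qquad\mu=\gamma+\frac{\sqrt d}{\nu k},\qquad\kappa=\frac{\mu\nu^2k^2}2 .
$$

The Gaussian shift in Theorem 5.2(3) is then $\nu$, which gives $(\varepsilon,\delta)$-DP. Each record enters only one step, so the whole learner is private. Substituting these choices proves the upper bound.

**Lower bound.** Theorem 3.4 with $\mathcal V=[0,1/2]$ gives the square-root term. After capping, this also covers the dimension term for $d=1$.

For $d\ge2$, combine the packing argument of Bassily, Smith and Thakurta (2014) with the null records of Mansouri (2026). On the unit ball, let $\ell(w;x)=(1-\langle w,x\rangle)/2$ for unit vectors $x$, and let a null record have zero loss. Choose $2^d$ unit vectors separated by a universal constant. Let $P_x$ put mass $p=\min\{\tau,d/(16\varepsilon n)\}$ on $x$ and the rest on the null record. The excess of $w$ under $P_x$ is at least $p\|w-x\|^2/(4\tau)$.

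Suppose the averaged excess is at most $cp/\tau$ under every $P_x$, for a small universal $c$. Then there are disjoint balls $B_x$ such that, under $P_x$, the output lies in $B_x$ with probability at least $3/4$. With probability at least $3/4$, at most $4np$ records are nonnull. By (2.1), the all-null sample gives each $B_x$ probability at least $\frac12e^{-4\varepsilon np}$. Summing yields $2^{d-1}\le e^{d/4}$, a contradiction.

In both constructions, rescale the domain to diameter $D$ and multiply the loss by $\min\{B,GD\}$. ∎

## 6 Limits of standard learners

### 6.1 The exponential mechanism

**Proposition 6.1 (A polynomial gap).** *Let $a=(\varepsilon^2n\tau)^{-1/4}$ be smaller than a universal constant. There are a class of at most $1/a$ predictors, with $B=2$, and a distribution $P$ such that sampling $f$ with probability proportional to $\exp(-\varepsilon n\tau\hat\rho(f)/(2B))$ has $\mathcal E\gtrsim a$.*

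On the same class, Theorem 4.3 gives $O(a^2\log(1/(a\tau)))$.

*Proof.* Let $k=n\tau$ and $\mu=8/\sqrt k$. Use $P_{1/2}$ from Section 3, the predictors $v\in a\mathbb Z\cap[0,1/2]$, and the loss $|X-v|+\mu(v-1/4)^2$. The added term lies in $[0,a^2/2]$, so Lemma 3.1 gives

$$
\mathcal E\ge\tfrac12\mathbb E\operatorname{dev}(\pi_S)-a^2/2 .
$$

Let $\hat r=\sum_iX_i/k$. By Chebyshev's inequality, $|\hat r-1/2|\le k^{-1/2}$ with probability at least $1/2$. On this event,

$$
\hat\rho(v)=\hat r+(1-2\hat r)v+\mu(v-1/4)^2 .
$$

The sampling weights are thus proportional to $\exp(-2(v-v_0)^2/a^2)$ for some $v_0\in[1/8,3/8]$. These weights sum to at most $3$, so each of two consecutive grid points enclosing $v_0$ has probability at least $e^{-2}/3$. By (3.2), $\operatorname{dev}(\pi_S)\ge e^{-2}a/3$. Hence $\mathcal E\ge e^{-2}a/12-a^2/2$. ∎

### 6.2 Permutation invariance

Under the averaged criterion, shuffling the sample makes any learner permutation invariant at no cost. Here the shuffle is additional noise, and no other symmetrization can replace it. The proof uses Ramsey's theorem in the manner of Alon et al. (2019).

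**Theorem 6.2 (The order of iid records is useful).** *Consider the problem of Section 3 with $\mathcal V=\{0,1/2\}$. Let $\sigma<1$ and $\delta\le\varepsilon\tau/10$. Every $(\varepsilon,\delta)$-DP learner whose output law is invariant under permutations of the sample satisfies*

$$
\sup_{P:\,s(P)\ge\sigma}\mathcal E(\mathcal A,P)\gtrsim\min\left\{1,\frac L{\varepsilon\sqrt{n\tau}}\right\}.
$$

For $\sigma=1/2$, $\varepsilon\le\tau$ and $n\ge L^2/(\varepsilon^2\tau)$, Theorem 4.3 gives $O(L/(\varepsilon\sqrt n))$. Invariance then costs a factor of order at least $\tau^{-1/2}$.

*Proof.* Fix $\zeta>0$ and an infinite increasing sequence of tags. For an $n$-set $\mathbf a=\{a_1<\dots<a_n\}$ of these tags, let

$$
S_i(\mathbf a)=\big((1,a_1),\dots,(1,a_i),(0,a_{i+1}),\dots,(0,a_n)\big).
$$

With $\lambda(S)=\pi_S(\{1/2\})$, color $\mathbf a$ by the vector $(\lfloor\lambda(S_i(\mathbf a))/\zeta\rfloor)_{i=0}^n$. There are finitely many colors, so Ramsey's theorem gives an infinite set $H$ all of whose $n$-subsets have the same color.

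Fix one such subset $\mathbf a^0$. Define $\mathcal A'$ to run $\mathcal A$ on $S_i(\mathbf a^0)$, where $i=\sum_jX_j$. This learner is $(\varepsilon,\delta)$-DP, because $S_i(\mathbf a^0)\sim S_{i+1}(\mathbf a^0)$. Theorem 3.3, with all tags equal to zero, gives an $r$ for which $\mathcal E(\mathcal A',P_r)$ satisfies the stated lower bound.

Choose $H_1,H_0\subset H$ of size $N$, with all of $H_1$ below all of $H_0$. Let $P$ draw $X\sim\operatorname{Bernoulli}(r\tau)$ and then a uniform tag from $H_X$. For large $N$, one has $s(P)\ge1-1/N\ge\sigma$.

With probability at least $1-n^2/N$, the sampled tags are distinct. The sample is then a permutation of $S_i(\mathbf a)$ for some $\mathbf a\subset H$, so the output probabilities of $\mathcal A$ and $\mathcal A'$ differ by at most $\zeta$. Since $\rho(\pi)$ is $1/\tau$-Lipschitz in $\lambda$,

$$
\mathcal E(\mathcal A,P)\ge\mathcal E(\mathcal A',P_r)-\zeta/\tau-n^2/N .
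$$

Take $\zeta$ small and $N$ large. ∎

## 7 Discussion

The threshold plays a different role under the two criteria. The averaged lower bounds of Mansouri (2026) hold even when the threshold is known. The new terms arise from having to commit to one of several near-optimal thresholds. This is a one-dimensional decision, which explains why they do not grow with $M$ or $d$. Convexity allows the threshold to move gradually and reduces its cost from $L/(\varepsilon\sqrt{n\tau})$ to $\sqrt{L/(\varepsilon n\tau)}$.

Two questions remain. First, the results assume $\tau\le1/2$. The criteria coincide at $\tau=1$, and the way the new terms vanish there is not determined. Second, Theorem 6.2 separates invariant learners from general ones on a restricted family of distributions. Whether an invariant learner can attain the distribution-free rate for all $M$ is open.

## 8 Conclusion

Counting privacy noise as part of the tail changes the leading term of private CVaR learning. For finite classes, the effective private tail sample size falls from $\varepsilon n\tau$ to $\varepsilon^2n\tau/\log^2(1/\tau)$. For convex classes, the new term is the inverse square root of $\varepsilon n\tau/\log(1/\tau)$. Both terms are sharp up to universal constants, and neither is incurred by a deterministic nonprivate learner.

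## Appendix A Proof of the product isoperimetric inequality

For one coordinate, $I(\mathbb EF)=\mathbb EI(F)+\operatorname{Var}F$. Since $I\le1/4$,

$$
I(\mathbb EF)^2=(\mathbb EI(F))^2+\operatorname{Var}F\cdot\big(I(\mathbb EF)+\mathbb EI(F)\big)\le(\mathbb EI(F))^2+\tfrac12\operatorname{Var}F.\tag{A.1}
$$

Proceed by induction on $n$, the case $n=0$ being an identity. Let $\mathbb E_n$ average over the last record, and put $\bar F=\mathbb E_nF$. For $i<n$, the triangle inequality in $L^2$ gives $\sqrt{\operatorname{Var}_i\bar F}\le\mathbb E_n\sqrt{\operatorname{Var}_iF}$. Also, $\operatorname{Var}_nF$ does not depend on the last record. Together with (A.1), these facts give

$$
I(\bar F)^2+\tfrac12\sum_{i<n}\operatorname{Var}_i\bar F\le(\mathbb E_nI(F))^2+\tfrac12\sum_{i\le n}\left(\mathbb E_n\sqrt{\operatorname{Var}_iF}\right)^2 .
$$

By convexity of the Euclidean norm, the square root of the right side is at most

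$$
\mathbb E_n\sqrt{I(F)^2+\tfrac12\textstyle\sum_{i\le n}\operatorname{Var}_iF}.
$$

Apply the induction hypothesis to $\bar F$. ∎

## Appendix B A uniform multiplicative deviation bound

Let $P_m$ be the empirical law of $m$ records, let $k=m\tau$, and let $\theta\in(0,1]$. Define

$$
\Delta_f(x)=P(\ell(f;\cdot)>x)-(1+\theta)P_m(\ell(f;\cdot)>x),\qquad
\Xi=\frac1\tau\max_f\int_0^1\Delta_f(x)_+\,dx .
$$

For $\eta\in[0,1]$, the identity $(\ell-\eta)_+=\int_\eta^1\mathbf 1\{\ell>x\}\,dx$ gives $\phi(f,\eta)\le(1+\theta)\hat\phi(f,\eta)+\Xi$.

Put $\omega=m\theta/(1+\theta)$. The binomial moment generating function and the inequality $1-e^{-\theta}\ge\theta/(1+\theta)$ give $\mathbb Ee^{\omega\Delta_f(x)}\le1$. Hence $\mathbb Ee^{\omega\Delta_f(x)_+}\le2$. Jensen's inequality in $x$ and a sum over $f$ yield $\mathbb Ee^{\omega\tau\Xi}\le2M$. Therefore

$$
\mathbb E\Xi\le\frac{2\log(2M)}{\theta k},
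$$

which equals $2\theta$ for the value of $\theta$ used in Theorem 4.3. ∎
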